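# DIFFERENTIALLY PRIVATE QUANTILES: THE LAPLACE LIMIT AND PHASE TRANSITION FROM THE STRONG LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile released by the rank exponential mechanism differs from the sample quantile by an asymptotically Laplace error when $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. Anonymous (2026) proved this through a Riemann-sum theorem for weighted spacings and deduced a transition between Gaussian, Gaussian–Laplace, and Laplace limits. We give a short proof of both results under the same assumptions. All sample sizes are realized on one random walk whose origin is the target rank. The strong law of large numbers then supplies the pointwise limit of the rescaled density and an integrable envelope, and dominated convergence finishes the proof. The argument yields convergence in total variation, and the same envelope covers budgets that do not vanish.

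## 1 Introduction

The rank exponential mechanism of Smith (2011), known as QExp, is implemented in many differential privacy libraries (Lalanne et al., 2023). An analyst who wants a confidence interval around its output needs the law of its error. That law depends on the random gaps between the observations, because the mechanism weights each gap by its length.

Several earlier results bear on this law. Lalanne et al. (2023) obtain tail bounds by controlling the smallest gap. For twice differentiable, strongly convex objectives, Awan et al. (2019) find the limit of the exponential mechanism by rescaling its density and applying dominated convergence. Reimherr & Awan (2019) prove a Laplace-type limit for their gradient mechanism under similar conditions. They identify Smith's algorithm as an instance of that mechanism and note that quantile losses fall outside their theorem. Anonymous (2026) settles the quantile case with a conditional Laplace limit and the resulting phase transition (Theorems 3.1 and 3.2 there). That proof, the only one we know, approximates the order statistics uniformly by a grid and sums their weighted gaps over three ranges of ranks.

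Our observation is that dominated convergence applies directly once the samples are suitably coupled. We index the exponential representation of the order statistics outward from the target rank, so that the same partial sums surround the sample quantile for every $n$. After one application of the strong law, the proof of the Laplace limit is deterministic. It examines the density one point at a time and never sums over gaps.

Section 2 fixes the setting, Section 3 states the results and compares the two proofs, and Section 4 concludes. The appendices treat fixed budgets, credit the sources of the method, and give complete proofs.

## 2 The rank mechanism and its rescaled density

The sample $D_n=(X_1,\dots,X_n)$ consists of independent draws from a distribution function $F$. Write $Q(u)=\inf\{x:F(x)\ge u\}$, fix $\tau\in(0,1)$, and put $q=Q(\tau)$.

**Assumption 2.1.** *The output range $[A,B]$ is a fixed bounded interval with $A<q<B$. Near $q$, the function $F$ is absolutely continuous, and its density $f$ is continuous at $q$ with $f_\tau:=f(q)\in(0,\infty)$.*

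This is the assumption of Anonymous (2026), whose additional requirement that the quantile be unique follows from it. Away from $q$ the distribution is arbitrary.

Let $k=\lfloor n\tau\rfloor$, with $n$ large enough that $k\ge1$. Let $\widehat q_n=X_{(k)}$ be the $k$th order statistic and $N_n(y)=\#\{i\le n:X_i\le y\}$. For a budget $\varepsilon_n>0$, put $a_n=\varepsilon_n/2$. Using fresh randomness, QExp draws $\widetilde q_n$ from the density proportional to

$$\exp\{-a_n|N_n(y)-k|\}\,\mathbf 1\{A\le y\le B\}.$$

Counting $X_i<y$ instead changes this function at finitely many points and gives the same mechanism.

We rescale the perturbation by setting

$$b_n=\min(a_n,1),\qquad T_n=nb_nf_\tau(\widetilde q_n-\widehat q_n).$$

Thus $T_n=n\varepsilon_nf_\tau(\widetilde q_n-\widehat q_n)/2$ whenever $\varepsilon_n\le2$. The value $T_n=t$ corresponds to the output and signed rank error

$$y_n(t)=\widehat q_n+\frac{t}{nb_nf_\tau},\qquad r_n(t)=N_n(y_n(t))-k.$$

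Given the data, $T_n$ therefore has density

$$p_n=\frac{w_n}{\int w_n},\qquad w_n(t)=e^{-a_n|r_n(t)|}\,\mathbf 1\{A\le y_n(t)\le B\}. \tag{1}$$

## 3 From the strong law to the phase transition

Let $L$ have density $e^{-|t|}/2$ and let $G_\tau\sim N(0,\tau(1-\tau))$. These variables are independent of each other and of the data. Convergence in distribution is written $\rightsquigarrow$.

**Theorem 3.1 (Laplace limit in total variation).** *Let Assumption 2.1 hold, with $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. Then*

$$\Delta_n:=\int_{\mathbb R}\Big|p_n(t)-\tfrac12e^{-|t|}\Big|\,dt\qquad\text{satisfies}\qquad \mathbb E\Delta_n\to0.$$

*In particular, $\mathbb E\{h(T_n)\mid D_n\}\to\mathbb Eh(L)$ in probability for every bounded measurable $h$, and $T_n$ converges to $L$ stably relative to the sigma-field of the observations.*

The proof rests on one inequality. On our coupling, the rank error $r$ at any output $y$ satisfies

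$$S_r\le M_n\{F(y)-F(\widehat q_n)\}\le S_{r+1},$$

where $M_n/n\to1$ and the random walk $S$ does not depend on $n$. Convergence of $S_j/j$ to one gives $w_n(t)\to e^{-|t|}$, and boundedness of the same ratios gives an exponential envelope. The details are in Appendix C.2. Adding the sampling error gives the three regimes.

**Theorem 3.2 (Phase transition).** *Let Assumption 2.1 hold.*

*(a) When $\varepsilon_n\sqrt n\to\infty$, we have $\sqrt nf_\tau(\widetilde q_n-q)\rightsquigarrow G_\tau$.*

*(b) When $\varepsilon_n\sqrt n\to\kappa\in(0,\infty)$, we have $\sqrt nf_\tau(\widetilde q_n-q)\rightsquigarrow G_\tau+2L/\kappa$.*

*(c) When $\varepsilon_n\sqrt n\to0$ and $n\varepsilon_n\to\infty$, we have $n\varepsilon_nf_\tau(\widetilde q_n-q)\rightsquigarrow2L$.*

Part (a) allows fixed, diverging, and oscillating budgets. The envelope holds for all of them and gives the next bound, which contains Corollary 3.3 of Anonymous (2026).

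**Proposition 3.3.** *Let Assumption 2.1 hold, with $n\varepsilon_n\to\infty$. Then $T_n=O_{\mathbb P}(1)$, and*

$$\widetilde q_n-q=O_{\mathbb P}\big(n^{-1/2}+(n\varepsilon_n)^{-1}\big).$$

*Both conclusions persist for $k=\lfloor n\tau_n\rfloor$ with $\tau_n\to\tau$, after replacing $q$ by $Q(\tau_n)$.*

Both proofs start from the exponential representation of order statistics. Table 1 compares the steps that follow.

| Task | Anonymous (2026) | Present proof |
|---|---|---|
| Laplace shape | Maximal inequality, largest-gap bound, transfer of the grid through $Q$, and Riemann sums (G.5–G.7) | $S_j/j\to1$ |
| Tails | Separate estimates for moderate and distant ranks (G.7) | $S_j/j$ is bounded |
| Independence from the sample | Product test functions and tightness (G.9) | Immediate from total variation |
| Nonvanishing budgets | Central-gap limit, a second tail analysis, and subsequences (G.11–G.13, G.18) | The same envelope and Fatou's lemma |

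*Table 1: The two proofs compared. Numbers refer to lemmas and theorems of the earlier paper, none of which is invoked here.*

## 4 Concluding remarks

The Laplace limit for QExp follows from the linear growth of one random walk and the local linearity of $F$. Anonymous (2026) also constructs feasible intervals and score-based estimators, and proves a risk lower bound. Those are separate results that we do not reprove. The two constructions use the asymptotics of QExp only through the phase transition and the stochastic rate, so the proofs below can supply these inputs.

## A Boundary case: fixed budgets

Anonymous (2026, Appendix D) explains informally that the conditional law remains random at a fixed budget. The coupling identifies its limit. Let $(S_j)_{j\in\mathbb Z}$ have $S_0=0$ and independent standard exponential increments $S_j-S_{j-1}$, and put $R(u)=\max\{j:S_j\le u\}$.

**Proposition A.1.** *Let Assumption 2.1 hold, with $\varepsilon_n\to\varepsilon\in(0,\infty)$. For every bounded continuous $h$,*

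$$\mathbb E\big[h\{nf_\tau(\widetilde q_n-\widehat q_n)\}\mid D_n\big]\rightsquigarrow\frac{\int h(u)e^{-\varepsilon|R(u)|/2}\,du}{\int e^{-\varepsilon|R(u)|/2}\,du}.$$

The results of Section 3 do not depend on this proposition.

## B Related work and sources of the method

The Laplace limit, the phase transition, and the stochastic rate are due to Anonymous (2026), who also uses normalized exponential sums. Our scheme of rescaling, dominating, and concluding in total variation follows Awan et al. (2019, Theorem 3.2). There a Taylor expansion gives the pointwise limit and strong convexity gives the envelope. Here the strong law does both jobs.

Realizing all sample sizes on one exponential sequence is a classical device. LePage et al. (1981) use it, starting from the most extreme observation, to simplify the proof of convergence to stable laws. We start the sequence at a central rank and run it in both directions. The Poisson limit for a fixed number of spacings around such a rank appears in Nagaraja et al. (2017, Theorem 1). The passage from a conditional limit to asymptotic independence is also standard; Chen et al. (2026) give a version for private M-estimators.

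## C Proofs

### C.1 Preliminary facts and the coupling

Besides the basic limit theorems of probability and integration, we use one classical fact (David & Nagaraja, 2003, Chapter 6). If $\Gamma_1,\dots,\Gamma_{n+1}$ are the partial sums of independent standard exponential variables, then $(\Gamma_i/\Gamma_{n+1})_{i=1}^n$ has the law of the order statistics of $n$ independent uniform variables on $(0,1)$.

**Slopes of $F$.** Choose $\delta>0$ so that $[q-2\delta,q+2\delta]$ lies in $[A,B]$ and $F$ is absolutely continuous there with $f\ge f_\tau/2$. On this interval $F$ is continuous and strictly increasing. Hence, near $\tau$, the function $Q$ is continuous and $F(Q(u))=u$. A difference quotient of $F$ near $q$ is an average of $f$, so

$$\frac{F(y)-F(x)}{y-x}\to f_\tau\qquad\text{as }x,y\to q,\ x\ne y. \tag{2}$$

For $|x-q|\le\delta$ and every $y\in[A,B]$, monotonicity of $F$ gives

$$|F(y)-F(x)|\ge\tfrac12f_\tau\min(|y-x|,\delta)\ge2cf_\tau|y-x|,\qquad c:=\frac{\delta}{4(B-A)}. \tag{3}$$

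The second inequality holds because $\delta$ and $|y-x|$ are both at most $B-A$.

**The coupling.** Let $(S_j)_{j\in\mathbb Z}$ have $S_0=0$ and independent standard exponential increments. Define

$$M_n=S_{n+1-k}-S_{-k},\qquad U_{n,i}=\frac{S_{i-k}-S_{-k}}{M_n}\quad(0\le i\le n+1).$$

For each $n$, the vector $(Q(U_{n,i}))_{i=1}^n$ has the law of the ordered sample. Both $\widehat q_n$ and $p_n$ are functions of the ordered sample, so we may compute their laws by taking $X_{(i)}=Q(U_{n,i})$.

By the strong law, almost surely $S_j/j\to1$ as $|j|\to\infty$. These ratios are also almost surely positive, so

$$K:=\sup_{j\ne0}\max\Big(\frac{S_j}{j},\frac{j}{S_j}\Big)<\infty.$$

Fix such a path. Since $k/n\to\tau\in(0,1)$, we have $M_n/n\to1$ and $U_{n,k}\to\tau$, and hence $\widehat q_n\to q$. In pathwise statements below, $n$ is large enough that

$$M_n\ge n/2,\qquad|\widehat q_n-q|\le\delta,\qquad F(\widehat q_n)=U_{n,k}. \tag{4}$$

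### C.2 The conditional Laplace limit

*Proof of Theorem 3.1.* The first two steps require only $n\varepsilon_n\to\infty$.

*Step 1: bracketing the rank.* Since $Q(u)\le y$ exactly when $u\le F(y)$, the count $i=N_n(y)$ satisfies $U_{n,i}\le F(y)\le U_{n,i+1}$. This includes $i=0$ and $i=n$, and it allows ties in the sample. Take $y=y_n(t)$, subtract $U_{n,k}$, and multiply by $M_n$ to get

$$S_{r_n(t)}\le z_n(t)\le S_{r_n(t)+1},\qquad z_n(t):=M_n\{F(y_n(t))-F(\widehat q_n)\}. \tag{5}$$

In particular,

$$|z_n(t)|\le K(|r_n(t)|+1). \tag{6}$$

For fixed $t\ne0$, we have $y_n(t)\to q$ because $nb_n\to\infty$. Thus the indicator in (1) eventually equals one, and (2) gives

$$b_nz_n(t)=t\cdot\frac{M_n}{n}\cdot\frac{F(y_n(t))-F(\widehat q_n)}{f_\tau\,(y_n(t)-\widehat q_n)}\longrightarrow t. \tag{7}$$

*Step 2: the envelope.* Whenever $y_n(t)\in[A,B]$, the identity in (7), together with (3) and (4), gives $b_n|z_n(t)|\ge c|t|$. By (6) and $b_n=\min(a_n,1)$, we then have $a_n|r_n(t)|\ge b_n|r_n(t)|\ge c|t|/K-1$. Therefore

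$$w_n(t)\le e^{1-c|t|/K}\qquad\text{for all }t\in\mathbb R. \tag{8}$$

*Step 3: the pointwise limit.* Now let $\varepsilon_n\to0$, so that eventually $b_n=a_n$, and fix $t\ne0$. By (7), $|z_n(t)|\to\infty$, and so $|r_n(t)|\to\infty$ by (6). Since $S_j/j\to1$, the bracket (5) forces $z_n(t)/r_n(t)\to1$. Hence $a_nr_n(t)\to t$ by (7), and $w_n(t)\to e^{-|t|}$.

*Step 4: conclusion.* By dominated convergence, $w_n\to e^{-|\cdot|}$ in $L^1(\mathbb R)$. Thus $\int w_n\to2$ and $\Delta_n\to0$ on almost every path. As $\Delta_n\le2$, it follows that $\mathbb E\Delta_n\to0$. This expectation is the same for the original sample.

On the original probability space, $p_n$ is the conditional density of $T_n$ given all the observations $D=(X_i)_{i\ge1}$. For every bounded measurable $g$, therefore,

$$\mathbb E\,\Big|\mathbb E\{g(D,T_n)\mid D\}-\mathbb E\{g(D,L)\mid D\}\Big|\le\|g\|_\infty\,\mathbb E\Delta_n. \tag{9}$$

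Taking $g(D,t)=h(t)$ gives the conditional limit. Taking $g(D,t)=Y(D)h(t)$ with $Y$ bounded gives stable convergence. $\square$

### C.3 The stochastic rate and the phase transition

We first recover the classical limit of the sample quantile. For $k=\lfloor n\tau_n\rfloor$ with $\tau_n\to\tau$, the coupling gives

$$U_{n,k}-\tau_n=\frac{(1-\tau_n)(-S_{-k})-\tau_nS_{n+1-k}}{M_n}.$$

Here $-S_{-k}$ and $S_{n+1-k}$ are independent sums of $k$ and $n+1-k$ standard exponentials. The numerator has mean $k-(n+1)\tau_n=O(1)$. After division by $\sqrt n$, the central limit theorem shows that it converges to a centered normal law with variance $(1-\tau)^2\tau+\tau^2(1-\tau)=\tau(1-\tau)$. Moreover $M_n/n\to1$, and eventually $U_{n,k}-\tau_n=F(\widehat q_n)-F(Q(\tau_n))$. By (2) and Slutsky's theorem,

$$G_n:=\sqrt nf_\tau\{\widehat q_n-Q(\tau_n)\}\rightsquigarrow G_\tau. \tag{10}$$

*Proof of Proposition 3.3.* The coupling and Steps 1 and 2 use the target rank only through $k/n\to\tau$, so they also apply to moving levels. Given the envelope (8), it remains to bound $\int w_n$ from below.

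Fix a path and $0<t<1/K$. Then $r_n(t)\ge0$, and for large $n$, (5) and (7) give

$$b_nr_n(t)\le Kb_nS_{r_n(t)}\le Kb_nz_n(t)<1.$$

If $a_n\le1$, this says $a_nr_n(t)<1$. If $a_n>1$, it says that the integer $r_n(t)$ is zero. In either case $w_n(t)\ge e^{-1}$ for large $n$, so Fatou's lemma gives $\liminf_n\int w_n\ge1/(eK)$. With (8), for every $x>0$,

$$\limsup_n\int_{|t|>x}p_n(t)\,dt\le H(x):=\min\Big\{1,\ eK\int_{|t|>x}e^{1-c|t|/K}\,dt\Big\}\quad\text{almost surely.}$$

The integrals on the left are at most one, so the reverse Fatou lemma gives $\limsup_n\mathbb P(|T_n|>x)\le\mathbb EH(x)$. This tends to zero as $x\to\infty$ by bounded convergence. Thus $T_n=O_{\mathbb P}(1)$, which means

$$\widetilde q_n-\widehat q_n=O_{\mathbb P}\big(n^{-1}+(n\varepsilon_n)^{-1}\big). \tag{11}$$

Combining (10) and (11) gives the stated rate. $\square$

*Proof of Theorem 3.2.* Take $\tau_n=\tau$. In case (a), (11) gives $\sqrt n(\widetilde q_n-\widehat q_n)\to0$ in probability, and (10) proves the claim.

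In cases (b) and (c), Theorem 3.1 applies. The bound (9) is uniform over $\|g\|_\infty\le1$, and $G_n$ is a function of the data. Hence the total variation distance between the laws of $(G_n,T_n)$ and $(G_n,L)$ tends to zero. By (10), $(G_n,T_n)\rightsquigarrow(G_\tau,L)$. For large $n$,

$$\sqrt nf_\tau(\widetilde q_n-q)=G_n+\frac{2T_n}{\varepsilon_n\sqrt n}.$$

Letting $n\to\infty$ proves (b). Multiplying first by $\varepsilon_n\sqrt n$ proves (c). $\square$

### C.4 The fixed-budget limit

*Proof of Proposition A.1.* Now $b_n\to b=\min(\varepsilon/2,1)>0$. On a fixed path, (7) gives $z_n(t)\to t/b$. Unless $t/b$ is one of the countably many points $S_j$, the bracket (5) forces $r_n(t)=R(t/b)$ for large $n$. By (8) and dominated convergence,

$$\int h(t/b_n)\,w_n(t)\,dt\longrightarrow b\int h(u)e^{-\varepsilon|R(u)|/2}\,du.$$

Divide by the same relation with $h=1$, whose limit is positive and finite. Since $T_n/b_n=nf_\tau(\widetilde q_n-\widehat q_n)$, the claimed convergence holds almost surely on the coupling, and therefore in distribution for the original sample. $\square$
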